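# The Critical Error Tolerance of Self-Adaptive Implicit Methods for Monotone Variant Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Han (2009) proved that their self-adaptive inexact implicit method converges if the relative parameter changes $\tau_k$ are summable and the relative errors $\eta_k$ are square summable. We relax both conditions for solvable, continuous, monotone problems in $\mathbb R^n$, keeping the parameter in a compact positive interval. We allow $\tau_k=a/k$ with $a\le1$, and $\eta_k^2=\kappa\ln k/k$ with $\kappa$ below an explicit constant. The residual is then $O(k^{-(1-a)/2+\epsilon})$ for every $\epsilon>0$. If the solution set is bounded, the iterates approach it, and they converge if in addition the solution is unique or the data are semialgebraic. For $n\ge4$ and $a<1/2$ the constant is best possible: above it, the iterates can tend to infinity on a Lipschitz problem with a unique solution. For summable $\tau_k$ this critical value is $\gamma(2-\gamma)/(4\lfloor n/2\rfloor-4)$, where $\gamma$ is the relaxation factor.

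## 1. Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for $u\in\mathbb R^n$ with
$$F(u)\in\Omega,\qquad \langle v-F(u),u\rangle\ge0\quad\forall v\in\Omega. \tag{1.1}$$
Let $M$ be symmetric positive definite and let $P_\Omega$ be the projection in the norm $\|\cdot\|_M$. For every $\beta>0$, the solutions of (1.1) are the zeros of the residual
$$e(u,\beta)=F(u)-P_\Omega[F(u)-\beta M^{-1}u].$$

Building on He [2] and on He, Liao and Wang [3], Ge and Han [1] studied the iteration
$$\big\|F(u^{k+1})-F(u^k)+\beta_kM^{-1}(u^{k+1}-u^k)+\gamma e(u^k,\beta_k)\big\|_M\le\eta_k\|e(u^k,\beta_k)\|_M, \tag{1.2}$$
where $\gamma\in(0,2)$ and $\beta_k$ changes by a factor of at most $1+\tau_k$ per step. Their Theorem 4.2 gives convergence to a solution when
$$\sum_k\tau_k<\infty,\qquad\sum_k\eta_k^2<\infty. \tag{1.3}$$

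Iteration (1.2) is a form of Douglas–Rachford splitting [4], and for $\Omega=\{0\}$ it is the relaxed proximal point method. For the proximal point method, Rockafellar [5] used summable errors, and Han and He [6] used square summable relative errors. Later work on variable parameters, by Lorenz and Tran-Dinh [7] and by Atenas et al. [8], treats general maximal monotone operators but still requires summable parameter changes. Constant relative errors are admissible if one adds a correction step [9–11], and bounded errors give approximate solutions if one regularizes the problem [12]. These results do not say how far (1.3) can be relaxed for the iteration (1.2) itself.

In this paper we locate the tolerance at which (1.2) becomes unstable. We keep $\beta_k\in[\beta_L,\beta_U]\subset(0,\infty)$, which is automatic under (1.3), and we replace (1.3) by
$$\sum_{k\ge1}\Big(\tau_k-\frac ak\Big)_+<\infty,\qquad\sum_{k\ge1}\Big(\eta_k^2-\frac{\kappa\ln k}k\Big)_+<\infty, \tag{1.4}$$
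where $0\le a\le1$ and $\kappa\ge0$. Condition (1.3) is the case $a=\kappa=0$. Put $\Gamma=\beta_U/\beta_L$, $m=\lfloor n/2\rfloor$, and
$$\Psi=\begin{cases}1,&a=0,\\[1mm] 1+\dfrac{2a}{1-2a}\tanh\Big(\dfrac{1-2a}{4a}\ln\Gamma\Big),&0<a<\frac12,\\[2mm] 1+\frac12\ln\Gamma,&a\ge\frac12,\end{cases}
\qquad m_a=\begin{cases}(m-1)_+,&a<\frac12,\\ m,&a\ge\frac12.\end{cases}$$
Our condition is
$$4\,m_a\Psi\kappa<\gamma(2-\gamma). \tag{1.5}$$

Under (1.4) and (1.5), Theorem 4.5 bounds the residual and shows that the iterates approach the solution set whenever that set is bounded. They converge if, in addition, the solution is unique or a Hölder error bound holds. Conversely, Theorem 5.2 gives a divergent example with a unique solution whenever $4(m-1)\Psi\kappa>\gamma(2-\gamma)$. So the constant in (1.5) is exact for $n\ge4$ and $a<1/2$. For instance, if $n=4$, $\gamma=1$ and $a=0$, the critical tolerance is $\eta_k^2=\ln k/(4k)$.

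Unlike [1], we need a hypothesis on the solution set to get convergence of the whole sequence. Remark 5.3 shows that some such hypothesis is necessary when $\kappa>0$ and $n\ge3$.

The idea behind (1.5) is as follows. The errors can sustain growth only by feeding a slow rotation, and one rotation can enlarge the iterate by a factor of about $k^g$, where $g=2\kappa\Psi/(\gamma(2-\gamma))$. There is room for $m$ independent rotations. By monotonicity, a plane can be reused with a new frequency only after the iterate has grown by a factor of about $k^{1/2}$. The other $m-1$ planes must supply this growth, which requires $(m-1)g\ge1/2$.

Two assumptions are in force throughout.

**Assumption A.** The set $\Omega^*$ of solutions of (1.1) is nonempty.

**Assumption B.** $F$ is continuous, and $\langle u-v,F(u)-F(v)\rangle\ge0$ for all $u,v$. (Continuity is also used in [1].)

Section 2 collects three preliminary lemmas. Section 3 states the method and estimates its iterates, and Section 4 proves the convergence theorem. Section 5 contains the counterexamples, and Section 6 concludes.

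## 2. Preliminaries

Replacing $u$, $F(u)$ and $\Omega$ by $M^{-1/2}u$, $M^{1/2}F(u)$ and $M^{1/2}\Omega$, we assume from now on that $M=I$. We write
$$c=\gamma(2-\gamma)/2 .$$
By Minty's theorem [13], $\beta I+F$ is a bijection of $\mathbb R^n$ whenever $F$ is continuous and monotone and $\beta>0$.

The first lemma is a two-point form of the standard inequality in [1, Lemma 2.4].

**Lemma 2.1.** *Let $e=e(u,\beta)$ and $e'=e(u',\beta')$. Then*
$$\langle e-e',u-u'\rangle+\Big\langle\frac e\beta-\frac{e'}{\beta'},F(u)-F(u')\Big\rangle\ge\langle u-u',F(u)-F(u')\rangle+\Big\langle e-e',\frac e\beta-\frac{e'}{\beta'}\Big\rangle. \tag{2.1}$$
*In particular,*
$$\langle e-e',F(u)-F(u')+\beta(u-u')\rangle\ge\|e-e'\|^2\quad\text{if }\beta=\beta', \tag{2.2}$$
$$\|e'-e\|\le|\beta'/\beta-1|\,\|e\|\quad\text{if }u=u'. \tag{2.3}$$

*Proof.* The vector $e/\beta-u$ is normal to $\Omega$ at $F(u)-e$, and likewise for the primed quantities. Monotonicity of the normal cone gives (2.1), and Assumption B then gives (2.2). For $u=u'$, (2.1) reads $\|e-e'\|^2\le(1-\beta'/\beta)\langle e-e',e\rangle$, which implies (2.3). □

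Next comes an inertia count of the kind used for Hermitian eigenvalue problems. We write $Q>Q'$ if $Q-Q'$ is positive definite.

**Lemma 2.2.** *Let $Q_1>\dots>Q_N$ be Hermitian forms on a finite-dimensional complex space $X=X_1+\dots+X_N$. Suppose that $Q_i(x,x')=Q_l(x,x')$ for all $i,l$ and all $x\in X_i$, $x'\in X_l$. Then $\dim X=\sum_i\dim X_i$.*

*Proof.* For $x=\sum x_i$ and $x'=\sum x'_l$ with $x_i,x_i'\in X_i$, put
$$H(x,x')=\sum_iQ_i(x_i,x')=\sum_lQ_l(x,x'_l).$$
The two expressions show that $H$ is independent of the decompositions and is Hermitian. The kernel of $H-Q_i$ contains $X_i$. Let $\nu_i$ be the number of positive eigenvalues of $H-Q_i$. Since $H-Q_{i+1}>H-Q_i$, we have $\nu_{i+1}\ge\nu_i+\dim X_i$. Also $\nu_N+\dim X_N\le\dim X$. Hence $\sum\dim X_i\le\dim X$, and the reverse inequality is clear. □

The last lemma accounts for $\Psi$. For $\kappa>0$ let
$$\phi(w)=\sqrt\kappa\,w-cw^2,\qquad\phi_*=\max\phi=\frac\kappa{4c},\qquad g=\frac{\kappa\Psi}c .$$
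Then (1.5) says that $m_ag<1/2$. For $0<\lambda<\phi_*$, write $\{\phi>\lambda\}=(w_-,w_+)$ and set
$$\ell(\lambda)=\ln\frac{w_+}{w_-},\qquad\Theta(\lambda)=\min\Big\{\frac{2\ell(\lambda)}{(1-2a)_+},\ 2\ell(\lambda)+2\ln\Gamma\Big\},$$
where the first entry is $+\infty$ if $a\ge1/2$.

**Lemma 2.3.** $\int_0^{\phi_*}\Theta(\lambda)\,d\lambda=g$.

*Proof.* Solving $\phi(w)=\lambda$ gives $\lambda=\phi_*/\cosh^2(\ell/2)$. Hence, for $0\le\ell_0\le\infty$,
$$\int_0^{\phi_*}\min\{\ell,\ell_0\}\,d\lambda=\int_0^{\ell_0}\frac{\phi_*\,ds}{\cosh^2(s/2)}=\frac\kappa{2c}\tanh\frac{\ell_0}2 .$$
If $a=0$, then $\Theta=2\ell$. If $a\ge1/2$, then $\Theta=2\ell+2\ln\Gamma$. Otherwise $\Theta=2\ell+\frac{4a}{1-2a}\min\{\ell,\ell_0\}$ with $\ell_0=\frac{1-2a}{2a}\ln\Gamma$. Integration gives $g$ in each case. □

## 3. Inexact Implicit Method and Basic Estimates

### 3.1. Self-Adaptive Inexact Implicit Method

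**(S0)** Take $\gamma\in(0,2)$, $0<\beta_L\le\beta_0\le\beta_U$, $u^0\in\mathbb R^n$, and nonnegative sequences $\{\tau_k\}$, $\{\eta_k\}$ satisfying (1.4).

**(S1)** Find any $u^{k+1}$ satisfying (1.2).

**(S2)** Pick any $\beta_{k+1}\in[\beta_k/(1+\tau_k),(1+\tau_k)\beta_k]\cap[\beta_L,\beta_U]$, increase $k$, and return to (S1).

*Remark 3.1.* Step (S2) admits the balancing rule (3.13) of [1], truncated to $[\beta_L,\beta_U]$. The second experiment in [1] uses $\tau_k=1/k$ for large $k$. This choice violates (1.3) but satisfies (1.4) with $a=1$.

In Sections 3 and 4 we assume $\kappa>0$. This loses nothing, because (1.4) and (1.5) survive a small increase of $\kappa$. Let $\xi_k$ be the sum of the $k$th terms of the two series in (1.4). Then $\sum\xi_k<\infty$ and $\tau_k,\eta_k\to0$.

Fix $u^*\in\Omega^*$. For $p=(x,y)$ and $p'=(x',y')$ in $\mathbb R^{2n}$, define
$$\pi_\beta p=\beta^{1/2}x+\beta^{-1/2}y,\qquad[p,p']=\langle x,y'\rangle+\langle x',y\rangle .$$
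Write $\pi_k=\pi_{\beta_k}$ and
$$p_k=(x_k,y_k)=\big(u^k-u^*,F(u^k)-F(u^*)\big),\qquad z_k=\pi_kp_k,\qquad e_k=\beta_k^{-1/2}e(u^k,\beta_k),$$
$$r_k=\|z_k\|,\qquad s_k=\|e_k\|,\qquad b_{kl}=\langle e_k,\pi_kp_l\rangle .$$
Define $d_k$ by $e_k+\gamma d_k=\beta_k^{-1/2}e(u^{k+1},\beta_k)$. Step (S1) becomes
$$\pi_k(p_{k+1}-p_k)=-\gamma e_k+\theta_k,\qquad\|\theta_k\|\le\eta_ks_k. \tag{3.1}$$

We also fix $\vartheta\in(0,1/2)$ and $\Delta>0$, which will be chosen before Lemma 4.4. The letter $C$ denotes positive constants that may depend on $n$, $\vartheta$, $\Delta$ and the parameters of the method, but not on the indices or on $u^*$. The word *late* means beyond a fixed, sufficiently large index.

Since $\|\pi_\beta p\|^2=\beta\|x\|^2+2\langle x,y\rangle+\beta^{-1}\|y\|^2$, we have
$$\|p\|\le C\|\pi_kp\|,\qquad\|\pi_{k+1}p\|^2\le(1+\tau_k)\|\pi_kp\|^2\qquad\text{if }\langle x,y\rangle\ge0. \tag{3.2}$$
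By Assumption B, this applies to $p_k$ and to $p_k-p_l$. Also $\|\pi_{k+1}-\pi_k\|\le C\tau_k$. Inequality (2.1) gives
$$b_{kk}\ge\langle x_k,y_k\rangle+s_k^2,\qquad b_{kk}+b_{ll}-b_{kl}-b_{lk}+Cs_ks_l\ge\langle x_k-x_l,y_k-y_l\rangle\ge0. \tag{3.3}$$
In particular, $s_k\le r_k$.

The next lemma refines the descent estimate of [1, 2] and the monotonicity of the residual known for exact Douglas–Rachford splitting [14].

**Lemma 3.2.** *For late $k$,*
$$r_{k+1}\le\sqrt{1+\tau_k}\,(r_k+\eta_ks_k),\qquad\|e_{k+1}-e_k-\gamma d_k\|\le C\tau_ks_{k+1}, \tag{3.4}$$
$$\begin{aligned}(1-\tau_k)r_{k+1}^2&\le r_k^2-2c\,b_{kk}+2\langle z_k,\theta_k\rangle+5\eta_ks_k^2,\\(1-C\tau_k)s_{k+1}^2&\le s_k^2-2c\|d_k\|^2+2\langle d_k,\theta_k\rangle,\end{aligned} \tag{3.5}$$
*and consequently*
$$\begin{aligned}r_{k+1}^2&\le(1+C\tau_k+C\eta_k^2)r_k^2-c\,b_{kk},\\ s_{k+1}^2&\le(1+C\tau_k+C\eta_k^2)s_k^2-c\|d_k\|^2.\end{aligned} \tag{3.6}$$

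*Proof.* By (3.3), $\|z_k-\gamma e_k\|^2\le r_k^2-2c\,b_{kk}$. By (3.1) and (3.2), $r_{k+1}^2\le(1+\tau_k)\|z_k-\gamma e_k+\theta_k\|^2$. These give the first inequalities in (3.4) and (3.5). The second inequality in (3.4) follows from (2.3).

By (2.2) and (3.1), $\gamma\|d_k\|^2\le\langle d_k,\theta_k-\gamma e_k\rangle$. Hence
$$\|e_k+\gamma d_k\|^2\le s_k^2-2c\|d_k\|^2+2\langle d_k,\theta_k\rangle,$$
which together with (3.4) completes (3.5). Young's inequality and $s_k^2\le b_{kk}$ give (3.6). □

### 3.2. Blocks, Windows and Runs

To separate growth caused by the errors from growth caused by the parameter changes, put
$$\Pi_k=\prod_{i<k}\sqrt{1+\tau_i},\qquad G_k=\max\Big\{1,\max_{i\le k}\frac{r_i}{\Pi_i}\Big\},\qquad R_k=\Pi_kG_k.$$
These sequences are nondecreasing, and $r_k\le R_k$. By (3.4) and (1.4), for late $k\le l$,
$$G_{k+1}\le G_k(1+\eta_ks_k/R_k),\qquad\Pi_l/\Pi_k\le C(l/k)^{a/2}. \tag{3.7}$$

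Let $T_j=\lceil\mathrm e^{j\Delta}\rceil$ and $L_j=\lfloor T_j/\ln T_j\rfloor$. Intervals of indices consist of integers, and only late $j$ are considered.

* *Block* $j$ is $[T_j,T_{j+1})$. Its *height* is $h_j=\ln(G_{T_{j+1}}/G_{T_j})/\ln T_j$.
* A *window* of block $j$ is $W=[t,t+L)$, where $L=L_j$ and $T_j\le t<T_{j+1}$. We write $W^+=[t,t+2L)$.
* A *run* is a set of consecutive blocks whose heights have sum at most $\vartheta$.

Our goal is to show that $\sum h_j<\infty$. By (1.4), uniformly over the windows of block $j$ as $j\to\infty$,
$$\sum_{k=t-L}^{t+2L}\tau_k\to0,\qquad\sum_{k=t-L}^{t+2L}\eta_k^2\le C,\qquad\eta_k^2\le\frac\kappa L+\xi_k\quad(k\ge t). \tag{3.8}$$

**Lemma 3.3.** *Let $W=[t,t+L)$ be a window and let $\rho\ge r_{t-L}$. For $t\le k\le l\le t+2L$,*
$$\|p_k\|+r_k\le C\rho,\qquad s_l\le Cs_k,\qquad s_k\le\frac{C\rho}{\sqrt L},\qquad\Big\|\sum_{i=t}^{l-1}\pi_i^\top e_i\Big\|\le C\rho .$$
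*Moreover,*
$$\sum_{k\in W^+}\big(b_{kk}+L\|d_k\|^2\big)\le C\rho^2,\qquad\sum_{k\in W^+}\big(\|e_{k+1}-e_k\|+\eta_ks_k\big)\le C\rho .$$

*Proof.* By (3.6) and (3.8), on all of $[t-L,t+2L]$ we have $r_k\le C\rho$, and $s_l\le Cs_k$ for $k\le l$. The bound on $p_k$ follows from (3.2). Summing the first line of (3.6) over $[t-L,t+2L)$ gives $\sum s_k^2\le\sum b_{kk}\le C\rho^2$. Hence $Ls_k^2\le C\sum_{i=t-L}^{t-1}s_i^2\le C\rho^2$ for $t\le k\le t+2L$.

Summing the second line of (3.6) over $W^+$ now gives $\sum\|d_k\|^2\le C\rho^2/L$. The last estimate of the lemma follows from (3.4), (3.8) and the Cauchy–Schwarz inequality. Finally,
$$\gamma e_k=z_k-z_{k+1}+\theta_k+(\pi_{k+1}-\pi_k)p_{k+1}, \tag{3.9}$$
so the partial sums of the $e_k$ over $W^+$ have norm at most $C\rho$. Summation by parts gives the same bound for $\pi_k^\top e_k$. □

From now on we take $\rho=R_t$, unless stated otherwise. Primes refer to a second window $W'$. We call the pair $(W,W')$ *linked* if $W=W'$, or if $W$ and $W'$ are windows of blocks $j<j'$ in one run. Put $\nu=(1-2\vartheta)/4$.

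**Lemma 3.4.** *For a linked pair,*
$$\frac1{LL'}\sum_{k\in W}\sum_{l\in W'^+}\Big(|b_{kl}+b_{lk}|+\big|[p_k,p_l]\big|\Big)\le C\frac{\rho\rho'}{\sqrt L}\,T_j^{-\nu}. \tag{3.10}$$

*Proof.* Let $B=b_{kl}+b_{lk}$ and $U=b_{kk}+b_{ll}+Cs_ks_l$, with $C$ as in (3.3). Then $U\ge0$ and $U\ge B$, so $|B|\le2U-B$. Since
$$[p_k,p_l]=\langle x_k,y_k\rangle+\langle x_l,y_l\rangle-\langle x_k-x_l,y_k-y_l\rangle,$$
(3.3) also gives $|[p_k,p_l]|\le2U-B$.

We have $L\le L'$ and $\rho\le\rho'$. By Lemma 3.3, the mean of $U$ is at most $C(\rho\rho'/L+\rho'^2/L')$. By the bound on $\sum\pi_i^\top e_i$, the mean of $B$ has modulus at most $C\rho\rho'/L$. So the left side of (3.10) is at most
$$C\frac{\rho\rho'}{\sqrt L}\Big(\frac1{\sqrt L}+\frac{\rho'\sqrt L}{\rho L'}\Big).$$
This suffices if $W=W'$. Otherwise (3.7), the bound $a\le1$ and the definition of a run give $\rho'/\rho\le C(T_{j'}/T_j)^{1/2}T_{j'}^\vartheta$. The last fraction is then at most $CT_{j'}^{\vartheta-1/2}\ln T_{j'}\le CT_j^{-\nu}$. □

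Finite dimension enters for the first time in the next lemma.

**Lemma 3.5.** *The heights are bounded. For every $\epsilon>0$, a run contains at most $C\ln(2+1/\epsilon)$ blocks of height greater than $\epsilon$, where $C$ is independent of $\epsilon$. Hence its other blocks have total height at most $C\int_0^\epsilon\ln(2+1/s)\,ds$.*

*Proof.* **Step 1: choice of windows.** Put $\alpha=\alpha(W)=\rho^{-1}L^{-1/2}\sum_{k\in W}s_k$. Lemma 3.3 gives $\alpha\le C$ and $\sum_Ws_k^2\le C\rho^2\alpha$. By (3.7), (3.8) and the Cauchy–Schwarz inequality, $\ln(G_{t+L}/G_t)\le C\sqrt\alpha$. Block $j$ is covered by at most $C\ln T_j$ of its windows. So it has a window $W_j$ with $h_j\le C\sqrt{\alpha(W_j)}$. In particular, $h_j\le C$.

**Step 2: near orthogonality.** Let $(W,W')$ be linked, and suppose that $|\beta_k-\beta_i|\le\delta$ for $k\in W$ and $i\in W'^+$. With $\sigma=\sqrt{L/L'}+T_j^{-\nu}$, we claim that
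$$\frac1{\rho\rho'\sqrt{LL'}}\sum_{k\in W}\sum_{l\in W'}|\langle e_k,e_l\rangle|\le C\sqrt\sigma+C\delta\alpha\alpha'. \tag{3.11}$$
This is clear if $\sigma\ge1$, so let $\sigma<1$. Since $|b_{lk}|\le C\rho\rho'/\sqrt{L'}$, Lemma 3.4 yields
$$\sum_{k\in W}\sum_{l\in W'^+}|b_{kl}|\le C\rho\rho'L'\sqrt L\,\sigma. \tag{3.12}$$
Let $N=\lceil\sqrt{\sigma L'}\rceil$. As $\sigma L'\ge1$, we have $N\le2\sqrt{\sigma L'}$, and also $N\le L'$. For $l\in W'$, (3.1) gives
$$\pi_k(p_{l+N}-p_l)=-\gamma Ne_l+\sum_{i=l}^{l+N-1}\big\{\gamma(e_l-e_i)+\theta_i+(\pi_k-\pi_i)(p_{i+1}-p_i)\big\}.$$
Here $\|p_{i+1}-p_i\|\le Cs_i\le Cs_l$. Taking the inner product with $e_k$, we get
$$|\langle e_k,e_l\rangle|\le\frac CN\big(|b_{kl}|+|b_{k,l+N}|\big)+Cs_k\sum_{i=l}^{l+N-1}\big(\|e_{i+1}-e_i\|+\eta_is_i\big)+C\delta s_ks_l .$$
Sum over $k$ and $l$, and use (3.12) and Lemma 3.3. The left side of (3.11) is then at most $C\sigma\sqrt{L'}/N+CN/\sqrt{L'}+C\delta\alpha\alpha'$. This proves the claim.

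**Step 3: counting.** Fix $\delta>0$ so that the coefficient $C\delta$ in (3.11) is at most $1/(2n)$. Cut $[\beta_L,\beta_U]$ into finitely many intervals of length at most $\delta/2$. Sort the blocks of the run with $h_j>\epsilon$ into classes, according to the interval that contains the first parameter $\beta_t$ of $W_j$. By (3.8), Step 2 applies to any two windows $W_j$ of one class. It is enough to bound the size of a single class $\mathcal S$.

For $j\in\mathcal S$, let
$$X_j=\Big(\sum_{k\in W_j}s_k\Big)^{-1}\sum_{k\in W_j,\ s_k>0}\frac{e_ke_k^\top}{s_k}.$$
This matrix is positive semidefinite with trace one. For $j\le j'$ we have $\sqrt\sigma\le C(\mathrm e^{-\mu(j'-j)}+\mathrm e^{-\mu j})$ with a fixed $\mu>0$. Since $\alpha(W_j)\ge\epsilon^2/C$, (3.11) implies
$$\operatorname{tr}(X_jX_{j'})\le\min\big\{1,\ C\epsilon^{-4}(\mathrm e^{-\mu(j'-j)}+\mathrm e^{-\mu j})\big\}+\frac1{2n}.$$
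Apply the classical inequality $(\operatorname{tr}X)^2\le n\operatorname{tr}(X^2)$ to $X=\sum_{j\in\mathcal S}X_j$. It gives
$$\frac{|\mathcal S|^2}{2n}\le4|\mathcal S|\sum_{i\ge0}\min\{1,C\epsilon^{-4}\mathrm e^{-\mu i}\}\le C|\mathcal S|\ln(2+1/\epsilon).$$
This proves the count. The last assertion follows by integrating it. □

## 4. Convergence Analysis

We first show that the iteration looks like a linear rotation on late windows. Given a window $W$, choose $k\in W$ uniformly at random and consider the vector
$$\big(p_k/\rho,\ \sqrt L\,e_k/\rho,\ Ld_k/\rho\big).$$
By Lemma 3.3, its first two components are bounded and its third has bounded second moment.

Consider a sequence of windows, indexed by $q$, of blocks $j_q\to\infty$. We say that it *converges* if these second moment matrices, the numbers $\beta_t$ and the ratios $t/T_{j_q}$ all converge. Every such sequence has a convergent subsequence.

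For a convergent sequence, let $\beta=\lim\beta_t$. Let $(\mathbf p,\mathbf e,\mathbf d)$ be a centered Gaussian vector with the limiting second moments, and put $\mathbf z=\pi_\beta\mathbf p$. The support $\mathcal X$ of $\mathbf p$ is a linear subspace of $\mathbb R^{2n}$.

**Lemma 4.1.** *For a convergent sequence of windows,*
$$\mathbb E\,\mathbf z\mathbf d^\top=\mathbb E\,\mathbf e\mathbf e^\top, \tag{4.1}$$
*and $\mathbf e=A\mathbf z$ for a skew-symmetric map $A$ of $\pi_\beta\mathcal X$ into itself. If two convergent sequences are termwise linked and $\sqrt{L/L'}\to\varrho$, then*
$$[p,p']=0,\qquad\langle A\pi_\beta p,\pi_\beta p'\rangle+\varrho\,\langle\pi_{\beta'}p,A'\pi_{\beta'}p'\rangle=0\qquad(p\in\mathcal X,\ p'\in\mathcal X'). \tag{4.2}$$

*Proof.* By (3.4), summation by parts, (3.9) and Lemma 3.3, the following sums over $W$ differ from one another by $O(\rho^2/\sqrt L)$:
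$$\gamma\sum z_kd_k^\top,\qquad\sum z_k(e_{k+1}-e_k)^\top,\qquad\sum(z_k-z_{k+1})e_{k+1}^\top,\qquad\gamma\sum e_ke_k^\top .$$
Dividing by $\rho^2$ gives (4.1).

For linked windows, the quantities $\sqrt L(b_{kl}+b_{lk})/(\rho\rho')$ and $[p_k,p_l]/(\rho\rho')$ are bounded on $W\times W'$. By Lemma 3.4 they tend to zero in mean, hence in mean square. By (3.8), we may replace $\pi_k,\pi_l$ in them by $\pi_\beta,\pi_{\beta'}$. The mean square of a bilinear form in two independent vectors is a continuous function of their second moment matrices. So, with the two Gaussian vectors taken independent,
$$[\mathbf p,\mathbf p']=0,\qquad\langle\mathbf e,\pi_\beta\mathbf p'\rangle+\varrho\langle\pi_{\beta'}\mathbf p,\mathbf e'\rangle=0 \tag{4.3}$$
almost surely, and therefore everywhere on the product of the supports.

Let $\mathcal U=\pi_\beta\mathcal X$. If $v\perp\mathcal U$, then (4.1) gives $\mathbb E\langle v,\mathbf e\rangle^2=0$. Thus the support of $(\mathbf z,\mathbf e)$ is a subspace of $\mathcal U\times\mathcal U$ whose first projection is onto. Every window is linked to itself, so (4.3) gives $\langle e,z'\rangle+\langle z,e'\rangle=0$ for any two points of this subspace. If $z=0$, it follows that $e=0$. Hence the subspace is the graph of a skew-symmetric map $A$, and (4.3) becomes (4.2). □

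The next lemma shows that growth requires a resonant frequency.

**Lemma 4.2.** *Suppose that $j_q\to\infty$ and $h_{j_q}\to h>0$. Along a subsequence, the blocks $j_q$ have a convergent sequence of windows whose map $A$ has eigenvalues $\pm\mathrm iw$ with*
$$w>0,\qquad h\le\Delta\mathrm e^\Delta\phi(w). \tag{4.4}$$

*Proof.* Put $\lambda=h/(\Delta\mathrm e^\Delta)$ and choose $\lambda'$ with $\lambda<\lambda'<h/(\mathrm e^\Delta-1)$. Constants in this proof may depend on $\lambda$ and $\lambda'$. Write $j=j_q$, $T=T_j$, $L=L_j$, and
$$V_k=\lambda r_k^2+cLs_k^2 .$$
Let $k^*$ maximize $\mathrm e^{-2\lambda'(k-T)/L}V_k$ over $[T,T_{j+1}]$.

By the definition of $h_j$, some $k$ in this interval has $r_k\ge T^{h_j}R_T$. Also $(T_{j+1}-T)/L=(\mathrm e^\Delta-1+o(1))\ln T$. So the maximum, divided by $R_T^2$, tends to infinity. On the other hand, $V_k\le CR_T^2$ on $[T,T+L]$ by Lemma 3.3. Hence, for large $q$, the index $t=k^*-L$ starts a window $W$ of block $j$.

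By maximality, $V_k\le\mathrm e^{-2\lambda'(k^*-k)/L}V_{k^*}$ for $T\le k\le k^*$. Since $\Pi_t/\Pi_T\le C$, it follows that
$$\rho^2\le C\max\Big\{R_T^2,\max_{T\le k\le t}r_k^2\Big\}\le CV_{k^*},$$
and
$$V_{t+L}-V_t-\frac{2\lambda}L\sum_{k\in W}V_k\ge\Big(1-\frac\lambda{\lambda'}\Big)(1-\mathrm e^{-2\lambda'})V_{k^*}\ge\frac{\rho^2}C. \tag{4.5}$$

We now bound the left side from above. By (3.5), (3.8) and Lemma 3.3,
$$V_{t+L}-V_t\le\sum_{k\in W}\big(-2c\lambda s_k^2-2c^2L\|d_k\|^2+2\langle\lambda z_k+cLd_k,\theta_k\rangle\big)+o(\rho^2),$$
and
$$2\langle\lambda z_k+cLd_k,\theta_k\rangle\le L^{-1}\|\lambda z_k+cLd_k\|^2+\kappa s_k^2+C\xi_k\rho^2 .$$
Insert these into (4.5), divide by $\rho^2$, and pass to a convergent subsequence of windows. Since $\mathbb E\langle\mathbf z,\mathbf d\rangle=\mathbb E\|\mathbf e\|^2$ by (4.1), we obtain
$$0<\mathbb E\big(\kappa\|\mathbf e\|^2-\lambda^2\|\mathbf z\|^2-2c\lambda\|\mathbf e\|^2-c^2\|\mathbf d\|^2\big).$$

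Let $S=-A^2$. By (4.1), $\mathbb E\langle\mathbf d,S\mathbf z\rangle=\mathbb E\langle\mathbf e,S\mathbf e\rangle=\mathbb E\|S\mathbf z\|^2$. Hence $\mathbb E\|\mathbf d\|^2\ge\mathbb E\|S\mathbf z\|^2$, and so
$$0<\mathbb E\big\langle\mathbf z,\big(\kappa S-(\lambda I+cS)^2\big)\mathbf z\big\rangle .$$
Thus $S$ has an eigenvalue $w^2$ with $\sqrt\kappa\,w>\lambda+cw^2$. This gives (4.4). □

A convergent sequence of windows as in Lemma 4.2, together with its number $w$, will be called a *mode* of height $h$. A *family* is a finite set of modes with two properties:

* for each $q$, their blocks are distinct and lie in one run;
* each difference of their block indices is constant in $q$ or tends to $\pm\infty$.

On a family we define a strict partial order by
$$\mathsf m\succ\mathsf m'\iff\frac w{w'}\lim_q\sqrt{\frac{L'}L}>\max\Big\{\frac\beta{\beta'},\frac{\beta'}\beta\Big\}.$$
If $j'_q-j_q\to\infty$, then $\mathsf m\succ\mathsf m'$. If $j'_q-j_q=i>0$ is constant, then (1.4) gives
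$$\lim\sqrt{L'/L}=\mathrm e^{i\Delta/2},\qquad|\ln(\beta/\beta')|\le a\lim\ln(t'/t)\le a(i+1)\Delta. \tag{4.6}$$
Put $g_\Delta=\mathrm e^\Delta(g+K\phi_*\Delta)$, where $K=1/(1-2a)$ if $a<1/2$ and $K=1$ otherwise.

**Lemma 4.3.** *In a family, every chain has at most $m$ members, and every antichain has total height at most $g_\Delta$.*

*Proof.* **Chains.** Let $\mathcal Y$ be the sum of the spaces $\mathcal X$ of the modes in a chain. By (4.2), the form $[\cdot,\cdot]$ vanishes on $\mathcal Y$. Hence, on $\mathcal Y$,
$$(p,p')_\beta:=\langle\pi_\beta p,\pi_\beta p'\rangle=\beta\langle x,x'\rangle+\beta^{-1}\langle y,y'\rangle .$$
So each $\pi_\beta$ is injective on $\mathcal Y$, and $\dim\mathcal Y\le n$. Moreover,
$$(p,p)_{\beta'}\le\max\{\beta/\beta',\beta'/\beta\}\,(p,p)_\beta. \tag{4.7}$$

Extend these inner products to Hermitian forms on the complexification of $\mathcal Y$. For each mode, choose $v_\pm\ne0$ in the complexification of $\mathcal X$ with $A\pi_\beta v_\pm=\pm\mathrm iw\,\pi_\beta v_\pm$. If $\mathsf m'$ equals $\mathsf m$ or lies in later blocks, then (4.2) gives, for all signs $\varsigma,\varsigma'$,
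$$\varsigma w\,(v_\varsigma,v'_{\varsigma'})_\beta=\varsigma'\varrho w'\,(v_\varsigma,v'_{\varsigma'})_{\beta'}. \tag{4.8}$$

We show by induction on the length of the chain that all the vectors $v_\pm$ are linearly independent. Let $L^0$ be the window length of the earliest mode. To each mode with $\varrho^0:=\lim\sqrt{L^0/L}>0$, attach the two lines $\mathbb Cv_\pm$ with the forms $\pm\varrho^0w\,(\cdot,\cdot)_\beta$. The vectors of the remaining modes are independent by induction, and to their span we attach the zero form.

By (4.7) and the definition of $\succ$, all these forms are strictly and totally ordered. By (4.8), they satisfy the hypothesis of Lemma 2.2. That lemma completes the induction. Hence twice the length of the chain is at most $n$.

**Antichains.** In an antichain, all differences of block indices are constant. Let $N(\lambda)$ be the number of its members with $\phi(w)>\lambda$, and suppose that $N(\lambda)\ge1$. Let the first and last of these members lie $i\ge0$ blocks apart, so that $N(\lambda)\le i+1$. They are equal or incomparable, so (4.6) gives
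$$\frac{i\Delta}2\le\Big|\ln\frac w{w'}\Big|+\Big|\ln\frac\beta{\beta'}\Big|\le\ell(\lambda)+\min\{a(i+1)\Delta,\ln\Gamma\}.$$
It follows that $\Delta N(\lambda)\le\Theta(\lambda)+K\Delta$. By (4.4) and Lemma 2.3, the total height is at most
$$\Delta\mathrm e^\Delta\sum\phi(w)=\mathrm e^\Delta\int_0^{\phi_*}\Delta N(\lambda)\,d\lambda\le g_\Delta .\qquad\square$$

Now assume (1.5). We choose $\vartheta$ with $m_ag<\vartheta<1/2$, and then $\Delta$ so small that
$$m_ag_\Delta+2\bar h<\vartheta,\qquad\text{where }\bar h=2\Delta\mathrm e^\Delta\phi_*. \tag{4.9}$$

**Lemma 4.4.** *With these choices, $\sum_jh_j<\infty$.*

*Proof.* Suppose that the sum diverges. The heights are bounded, so Lemma 4.2 shows that $h_j\le\bar h$ for late $j$. Thus the longest run starting at a late block has total height greater than $\vartheta-\bar h$. By Lemma 3.5, this rules out $h_j\to0$.

Choose $j_q\to\infty$ with $\lim h_{j_q}>0$. By a diagonal argument, we may assume that $\lim_qh_{j_q+i}$ exists for every $i\ge0$, and that the blocks $j_q+i$ carry a fixed mode $\mathsf m_i$ whenever this limit is positive. Denote its data by $w_i$ and $t_i$.

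If $a<1/2$, we adjust the starting block. Consider the numbers
$$w_i\,\mathrm e^{-i\Delta/2}\lim_q\,(t_i/T_{j_q})^a .$$
They are positive and at most $C\mathrm e^{-(1/2-a)i\Delta}$, because $w_i<\sqrt\kappa/c$. So there is a last index $i$ at which they are largest. Shift $j_q$ so that this index is $0$. For every $i>0$ that carries a mode, we then have
$$\frac{w_0}{w_i}\,\mathrm e^{i\Delta/2}>\lim_q\,(t_i/t_0)^a. \tag{4.10}$$

For any $a$, fix $\epsilon>0$ and take the longest run starting at $j_q$. By Lemma 3.5, it contains a bounded number of blocks after $j_q$ with height greater than $\epsilon$. Pass to a subsequence along which this number is constant, their heights converge, and all differences of indices (including $j_q$) are constant or tend to $\pm\infty$.

Those at a constant distance from $j_q$ already carry modes. Lemma 4.2 supplies modes for the others along a further subsequence. Call the resulting set of modes $\mathcal F$. Together with $\mathsf m_0$ it forms a family.

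If $a<1/2$, then $\mathsf m_0\succ\mathsf m$ for every $\mathsf m\in\mathcal F$. This follows from (4.6) and (4.10) when the distance is constant, and it is automatic otherwise. So, for every $a$, Lemma 4.3 shows that chains in $\mathcal F$ have at most $m_a$ members.

Removing the maximal elements repeatedly splits $\mathcal F$ into at most $m_a$ antichains (Mirsky's theorem [15]). Hence $\mathcal F$ has total height at most $m_ag_\Delta$. Adding up all the heights in the run and letting $q\to\infty$, we get
$$\vartheta-\bar h\le\bar h+m_ag_\Delta+C\int_0^\epsilon\ln(2+1/s)\,ds .$$
For small $\epsilon$ this contradicts (4.9). □

We say that a *Hölder error bound* holds if, on every bounded set, there are constants $C_0,\mu>0$ such that
$$\inf_{v\in\Omega^*}\big(\|u-v\|+\|F(u)-F(v)\|\big)\le C_0\|e(u,1)\|^\mu. \tag{4.11}$$
It holds whenever $F$ and $\Omega$ are semialgebraic. Indeed, the Łojasiewicz inequality [16, Corollary 2.6.7] says that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^N\le C_1|f_1|$ for some $N,C_1>0$. We apply it on a ball, with $f_1=\|e(\cdot,1)\|$ and $f_2$ the left side of (4.11).

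We can now prove the main result.

**Theorem 4.5.** *Let Assumptions A and B hold. Let $\{u^k\}$ be generated by (S0)–(S2), where $0\le a\le1$, $\kappa\ge0$ and $4m_a\Psi\kappa<\gamma(2-\gamma)$.*

1. *For every $\epsilon>0$, $\|e(u^k,\beta_k)\|=O(k^{-(1-a)/2+\epsilon})$.*
2. *If $\Omega^*$ is bounded, then $\operatorname{dist}(u^k,\Omega^*)\to0$ and $\|e(u^k,\beta_k)\|=O(\sqrt{\ln k/k})$.*
3. *If $\Omega^*$ is a single point, or if $\Omega^*$ is bounded and a Hölder error bound holds, then $\{u^k\}$ converges to a solution.*

*Proof.* (1) Lemma 4.4 gives $\sum_{i<j}h_i\ln T_i=o(\ln T_j)$. Hence $\ln G_k=o(\ln k)$, and $R_k\le k^{a/2+o(1)}$ by (3.7). Lemma 3.3 with $t=k$ gives $s_k\le CR_k\sqrt{\ln k/k}$, which proves the claim.

(2) Write $p(u)=(u-u^*,F(u)-F(u^*))$. Choose $D$ larger than $\|\pi_\beta p(u)\|$ for all $u\in\Omega^*$ and $\beta\in[\beta_L,\beta_U]$. The set of pairs $(u,\beta)$ with $\|\pi_\beta p(u)\|=D$ and $\beta\in[\beta_L,\beta_U]$ is compact, and $e(u,\beta)\ne0$ on it. So $\|e(u,\beta)\|^2/\beta\ge\epsilon_0>0$ there.

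Suppose that $r_k>D$. By Minty's theorem there is $u$ with $\pi_kp(u)=Dz_k/r_k$. Put $\tilde e=\beta_k^{-1/2}e(u,\beta_k)$. Applying (2.2) to the pairs $(u^k,u)$ and $(u,u^*)$ gives
$$b_{kk}\ge\langle\tilde e,z_k\rangle\ge\frac{r_k}D\|\tilde e\|^2\ge\frac{\epsilon_0r_k}D .$$
We have $\tau_k+\eta_k^2\le\xi_k+C\ln k/k$, and $r_k\ln k/k\to0$ by the proof of (1). Therefore, for large $k$, (3.6) gives $r_{k+1}^2\le(1+C\xi_k)r_k^2$ if $r_k>D$, and $r_{k+1}\le2D$ otherwise. Since $\sum\xi_k<\infty$, the sequences $\{r_k\}$ and $\{u^k\}$ are bounded.

Lemma 3.3 with $\rho=\sup_kr_k$ now gives $s_k=O(\sqrt{\ln k/k})$. By (2.3), $\|e(u^k,1)\|\le Cs_k$. So every cluster point is a solution, and $\operatorname{dist}(u^k,\Omega^*)\to0$.

(3) The case of a single point follows from (2). Under the error bound, the left side of (4.11) at $u^k$ is $O(k^{-\mu/3})$. For a window $[t,t+L)$, choose $u^*$ attaining the infimum in (4.11) at $u^{t-L}$, and apply Lemma 3.3 with $\rho=r_{t-L}$. The constants of that lemma do not depend on $u^*$, so the points $u^t,\dots,u^{t+L}$ form a set of diameter $O(t^{-\mu/3})$.

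The interval $[T_j,T_{j+1}]$ is covered by $O(j)$ consecutive intervals $[t,t+L]$. Its iterates therefore form a set of diameter $O(j\,\mathrm e^{-\mu j\Delta/3})$. These diameters are summable, so $\{u^k\}$ converges. By (2), its limit is a solution. □

## 5. Sharpness of the Conditions

In this section $\Omega=\{0\}$, so that $e(u,\beta)=F(u)$ and (1.1) is the equation $F(u)=0$. Planar rotations are the usual example of instability under a constant relative error; compare [9]. For vanishing errors we need infinitely many rotations, acting at different scales.

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. With $r=\|v\|$, put
$$\chi(r)=\min\{(3-r)_+,1\},\qquad\mu(r)=3\min\{(r-1)_+,2\},$$
$$\Phi(v)=\chi(r)Jv+\mu(r)\frac vr,\qquad\tilde\Phi(v)=(1-\chi(r))Jv+\mu(r)\frac vr ,$$
and $\Phi(0)=\tilde\Phi(0)=0$. On the unit disc, $\Phi=J$ and $\tilde\Phi=0$.

**Lemma 5.1.** *The maps $\Phi$ and $\tilde\Phi$ are Lipschitz and monotone, and they commute with rotations. Moreover, $\|\Phi(v)\|\le\min\{4r,7\}$ and $\|\tilde\Phi(v)\|\le4r$.*

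*Proof.* Only monotonicity needs an argument. Off the circles $r=1,2,3$, the symmetric part of the Jacobian in the frame $(v/r,Jv/r)$ is
$$\begin{pmatrix}\mu'&\pm r\chi'/2\\ \pm r\chi'/2&\mu/r\end{pmatrix}.$$
For $2<r<3$ we have $\mu'=3$, $\mu/r\ge3/2$ and $|r\chi'/2|\le3/2$. Elsewhere the matrix is diagonal with nonnegative entries. So it is positive semidefinite, and integration along segments gives monotonicity. □

**Theorem 5.2.** *Let $n\ge4$, $\gamma\in(0,2)$, $0\le a\le1$, $0<\beta_L\le\beta_U$, and*
$$4(m-1)\Psi\kappa>\gamma(2-\gamma).$$
*Let $\tau_k=a/k$ and $\eta_k^2=\kappa\ln k/k$ for $k\ge1$. Then there are a Lipschitz monotone $F:\mathbb R^n\to\mathbb R^n$, for which $\mathrm{VVI}(\{0\},F)$ has a unique solution, and a sequence generated by (S0)–(S2), such that $\|u^k\|\to\infty$ and $\|e(u^k,\beta_k)\|\to\infty$. If $a=0$, the parameter $\beta_k$ is constant.*

*Proof.* The hypothesis says that $(m-1)g>1/2$.

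**Step 1: the parameters.** Put $\bar a=\min\{a,1/2\}$. If $a>0$, let
$$\psi(t)=\min\{\bar a\,t_+,\ln\Gamma\},\qquad w(t)=w_0\,\mathrm e^{t/2-\psi(t)}.$$
Here $w_0$ is the left end of the level interval of $\phi$ with logarithmic length $\ell_0=\frac{1-2\bar a}{2\bar a}\ln\Gamma$, or the maximizer of $\phi$ if $\ell_0=0$. Then $w$ crosses this interval exactly while $\psi$ rises. If $a=0$, take $\psi=0$ and $w_0=1$.

In all cases $w$ is nondecreasing, and it spends time exactly $\Theta(\lambda)$ in $\{\phi>\lambda\}$. By Lemma 2.3, $\int_{\mathbb R}\phi(w(t))_+\,dt=g$. Choose a compact interval that contains the rise of $\psi$, on which $\phi(w(t))>0$, and over which the integral exceeds $1/(2(m-1))$.

If $a>0$, extend this interval to the left by a piece on which $\psi$ is redefined to fall from $\ln\Gamma$ to $0$ with slope $-\bar a$. On that piece $w$ is still increasing, so $\phi(w)>0$ there.

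After a translation, we have a period $P$ and a $P$-periodic, $a$-Lipschitz function $\psi$ with values in $[0,\ln\Gamma]$. We also have constants $w_*>0$ and $\delta\in(0,1)$ such that $w(t)=w_*\mathrm e^{t/2-\psi(t)}$ satisfies
$$\min_{[0,P]}\phi(w(t))>0,\qquad g':=(1-\delta)\int_0^P\phi(w(t))\,dt>\frac1{2(m-1)}. \tag{5.1}$$
Set $\beta_k=\beta_L\mathrm e^{\psi(\ln k)}$ for $k\ge1$, and $\beta_0=\beta_1$. This obeys (S2), since $(1+1/k)^a\le1+a/k$.

*Stage* $j$ consists of the steps $k$ with $\mathrm e^{jP}\le k<\mathrm e^{(j+1)P}$. For these $k$, put
$$w_k=w(\ln k-jP),\qquad\varepsilon_k=\frac{jP}k,\qquad\omega_j=\beta_Lw_*\sqrt{jP}\,\mathrm e^{-jP/2}.$$
Then $\omega_j=\beta_kw_k\sqrt{\varepsilon_k}$ and $\eta_k\ge\sqrt{\kappa\varepsilon_k}$. Define radii by $\rho_1=1$ and
$$\bar\rho_j=\rho_j\prod_{k\text{ in stage }j}\big(1+(1-\delta)\phi(w_k)\varepsilon_k\big),\qquad\rho_{j+1}=\bar\rho_j/j .$$
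Comparison with a Riemann sum gives
$$\bar\rho_j/\rho_j=\exp\big((g'+o(1))jP\big). \tag{5.2}$$

**Step 2: the mapping.** Split $\mathbb R^{2m}$ into $m$ planes, numbered modulo $m$. If $n$ is odd, let $F$ be the identity on the last coordinate, and keep that coordinate equal to zero. For a large $j_0$, let $F$ act on plane $i$ by
$$f_i(v)=\sum_{j\ge j_0,\ j\equiv i}(\omega_j-\omega_{j+m})\,\bar\rho_j\,\Phi(v/\bar\rho_j).$$
The coefficients $\omega_j-\omega_{j+m}$ are positive, with sum at most $\omega_{j_0}$. So $F$ is Lipschitz and monotone, and we may assume that $\|f_i(v)\|\le\beta_L\|v\|/2$. Since $\langle f_i(v),Jv\rangle>0$ for $v\ne0$, the only zero of $F$ is $0$.

In plane $j$, for $\|v\|\le\bar\rho_j$, we have
$$\|f_j(v)\|\ge\omega_j\|v\|,\qquad\|f_j(v)-\omega_jJv\|\le H_j:=7\sum_{j_0\le l\le j-m}\omega_l\bar\rho_l. \tag{5.3}$$
By (5.2), $\omega_l\bar\rho_l$ eventually at least doubles with each increase of $l$. Hence, by (5.1) and (5.2),
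$$\frac{H_j}{\rho_j}\le\frac{14\,\omega_{j-m}\bar\rho_{j-m}}{\rho_j}=\exp\Big(-\big(\tfrac12+(m-1)g'+o(1)\big)jP\Big)=o(\mathrm e^{-jP}). \tag{5.4}$$
Here and below, the $o$-terms refer to $j\to\infty$ and are uniform in large $j_0$.

**Step 3: the available moves.** In one plane, a step from $v$ to $v'$ has error
$$\beta_kv'+f(v')-\beta_kv-(1-\gamma)f(v).$$
The map $\beta_kI+f$ is injective and commutes with rotations. So $\|\beta_kv+f(v)\|$ is a continuous, strictly increasing function of $\|v\|$. Also $\|\beta_kv+(1-\gamma)f(v)\|\le\|\beta_kv+f(v)\|$. Consequently, in an exact step, $\|v'\|$ is a continuous function of $\|v\|$, and $\|v\|/3\le\|v'\|\le\|v\|$.

Alternatively, in plane $j$ we can move from any radius $\zeta\le\bar\rho_j$ to any radius $\zeta'\le\bar\rho_j$. Choose the direction of $v'$ so that $\beta_kv'+f(v')$ and $\beta_kv+(1-\gamma)f(v)$ point the same way. The norm of the error is then the difference of their lengths. By (5.3), it is at most
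$$|\zeta'-\zeta|\sqrt{\beta_k^2+\omega_j^2}+\frac{c\,\omega_j^2}{\beta_k}\zeta+2H_j. \tag{5.5}$$

**Step 4: the iterates.** Take exact steps before stage $j_0$. By Step 3 and the intermediate value theorem, we can choose $u^0$ in plane $j_0$ so that this plane has radius $\rho_{j_0}$ when stage $j_0$ begins. In stage $j\ge j_0$, proceed as follows.

* Multiply the radius $\zeta$ of plane $j$ by $1+(1-\delta)\phi(w_k)\varepsilon_k$ at each step. It grows from $\rho_j$ to $\bar\rho_j$.
* During the last $\lceil\mathrm e^{jP}/j\rceil$ steps, raise the radius of plane $j+1$ to $\rho_{j+1}$ in equal increments. Its previous radius is at most $\bar\rho_{j-1}\le\rho_{j+1}$.
* Take exact steps in all other cases.

Note that $\varepsilon_k$ is of exact order $j\mathrm e^{-jP}$ in stage $j$. By (5.4) and (5.5), the error in plane $j$ is at most
$$\beta_k\varepsilon_k\zeta\big((1-\delta)\phi(w_k)+cw_k^2+o(1)\big).$$
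During the last steps, $\bar\rho_j/\zeta$ is bounded, so the error in plane $j+1$ is $O(\varepsilon_k\rho_{j+1})=o(\varepsilon_k\zeta)$. If $j_0$ is large, then by (5.1) and (5.3) the total error is at most
$$\beta_k\varepsilon_k\zeta\big(\sqrt\kappa\,w_k-\delta\phi(w_k)+o(1)\big)\le\sqrt{\kappa\varepsilon_k}\,\omega_j\zeta\le\eta_k\|F(u^k)\| .$$
Thus (1.2) holds at every step. In stage $j$ we have $\|u^k\|\ge\rho_j$ and $\|F(u^k)\|\ge\omega_j\rho_j$. Both bounds tend to infinity, because $\ln\rho_j$ is of order $j^2$ by (5.2). □

*Remark 5.3.* Boundedness of $\Omega^*$ alone does not give part (3) of Theorem 4.5. Let $\beta_k=1$ and $\eta_k^2=\kappa\ln k/k$ with any $\kappa>0$. We give an example in $\mathbb R^3$; further coordinates can be added as in the proof above.

Put $\rho_1=1$, $\omega_j=1/(32\sqrt{N_j})$ and $\rho_{j+1}=\omega_j\rho_j$. Choose the integers $N_j$ successively, with $N_{j+1}\ge4N_j$, so large that $\omega_j\rho_j\sum_{k<N_j}\eta_k\ge j$. The map
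$$f(v)=\sum_j\omega_j\rho_{j+1}\tilde\Phi(v/\rho_{j+1})$$
is Lipschitz and monotone, and $\|f(v)\|\le\|v\|/4$. Run exact steps for $f$, and write $z_k=v_k+f(v_k)$, with $\|z_0\|=1$. Then $\|z_k\|/2\le\|z_{k+1}\|\le\|z_k\|$.

Once $\|z_k\|\le\rho_j$, the terms of $f$ with index below $j$ vanish at $v_k$, and
$$\|z_k\|^2-\|z_{k+1}\|^2=2\gamma\langle f(v_k),v_k\rangle+2c\|f(v_k)\|^2\le(48+64)\,\omega_j^2\rho_j^2\le\frac{\rho_j^2}{8N_j}.$$
The first such iterate has norm at least $\rho_j/2$. So for $k<N_j$ we have $\|z_k\|\ge\rho_j/4$ and $\|v_k\|\ge\rho_j/5\ge3\rho_{j+1}$, and hence $\|f(v_k)\|\ge\omega_j\rho_j/5$. It follows that $\sum\eta_k\|f(v_k)\|=\infty$.

Now let $F(v,t)=(f(v),\,t-P_{[-1,1]}t)$, whose zero set is $\{0\}\times[-1,1]$. Condition (1.2) lets the last coordinate move within $[-1,1]$ by $\eta_k\|f(v_k)\|$ at step $k$. It can therefore travel between $-1$ and $1$ infinitely often.

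## 6. Conclusions

With its parameter kept in a compact positive interval, the self-adaptive inexact implicit method remains stable when both summability conditions of [1] fail. Under (1.4) and (1.5), it approaches the solution set of every continuous monotone problem whose solution set is nonempty and bounded. It converges if, in addition, the solution is unique or a Hölder error bound holds.

For $a<1/2$ and $n\ge4$, the critical value of $\kappa$ is exactly
$$\frac{\gamma(2-\gamma)}{4(\lfloor n/2\rfloor-1)\Psi}.$$
For $a<1/2$ and $n\le3$, every finite $\kappa$ is admissible.

We have not decided what happens at the critical value itself. For $1/2\le a\le1$ and $n\ge4$, our two bounds differ by the factor $m/(m-1)$. Finally, for $a>0$ the sharpness refers to all parameter sequences allowed by (S2), and a particular balancing rule might tolerate larger errors.
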